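# Low-Rank Multimarginal Optimal Transport Needs Quadratically Many Samples in the Number of Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank constraints are imposed on Multimarginal Optimal Transport (MOT) to save memory and to improve statistical rates. We determine how their sample complexity grows with the number $d$ of marginals. For any cost in $[0,1]$ on any spaces, the rank-$r$ CP and Tucker values can be estimated to a small accuracy $\varepsilon$ from $d^2r/\varepsilon^2$ samples per marginal, up to logarithmic factors. For large $d$, no estimator does better. A rank constraint can also make estimation much harder. For rank two and marginals on four atoms of comparable mass, the minimax sample size is of order $\log d$ for MOT, $d$ for Tucker and $d^2$ for CP.

## 1 Introduction

In many uses of MOT, the distributions to be aligned are only known through samples. Without assumptions, the transport cost cannot be estimated at any uniform rate. It includes the total variation distance, whose estimation needs nearly as many samples as there are atoms (Valiant & Valiant, 2011).

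One remedy is to constrain the rank of the plan. For two marginals, Forrow et al. (2019) obtain a parametric rate for a Euclidean proxy problem, and Scetbon & Cuturi (2022) bound one side of the plug-in error independently of the dimension. Portales et al. (2025) treat sparse barycenters, with constants that depend on the dimension. Clément-Cottuz, Gasso & Bérar (2026) introduce the multimarginal problems CPMOT and TuckerMOT. Their Theorem 4.4 gives a parametric rate for a barycentric upper bound, eCPMOT, with a pairwise cost in finite dimension. It does not cover the two low-rank problems themselves, and it comes with no lower bound.

A related line of work subsamples dense constraint satisfaction problems and free games (Alon et al., 2003; Aaronson et al., 2014). Bernasconi et al. (2026) obtain a sample size polynomial in the arity, which plays the role of $d$. The labelings in these problems are free, whereas ours must respect the marginals of a core tensor.

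We ask what a rank constraint costs in samples as the number of marginals grows. A Tucker core has $r^d$ entries, so even a polynomial dependence on $d$ is not evident. Table 1 gives the answer.

| Marginals | MOT | TuckerMOT | CPMOT |
|---|---|---|---|
| Four atoms of mass at least $1/8$, $r=2$ | $\Theta(\log d)$ | $\Theta(d)$ | $\Theta(d^2)$ |
| Arbitrary, fixed $r\ge2$ | no uniform rate | $\tilde\Theta(d^2)$ | $\tilde\Theta(d^2)$ |

*Table 1: Samples per marginal needed for a fixed small accuracy, for the worst cost in $[0,1]$. The tilde hides logarithmic factors.*

Our contributions are the following:

- We bound the plug-in error for every bounded cost and every family of cores (Section 3.1).
- We prove minimax lower bounds for CP and Tucker that match it up to logarithms (Section 3.2).
- We separate MOT, Tucker and CP on a fixed support, with rates that are sharp up to constants (Section 4).

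## 2 Estimating Low-Rank Multimarginal Optimal Transport

### 2.1 Notations

We write $\llbracket d\rrbracket=\{1,\dots,d\}$. The letters $c$ and $K$ denote positive absolute constants, which may change from line to line. The marginals $\mathbf a=(a^{(1)},\dots,a^{(d)})$ are probability measures on standard Borel spaces $\mathcal X_k$. The cost $\mathcal C:\prod_k\mathcal X_k\to\mathbb R$ is bounded and measurable. Its *coordinate oscillation* $\omega$ is the supremum of the changes in $\mathcal C$ caused by changing one coordinate. A cost in $[0,1]$ has $\omega\le1$.

### 2.2 Low-rank problems

A *core* is a probability tensor $G$ on $\llbracket r\rrbracket^d$, with marginals $g^{(k)}$. Let $Q^{(k)}\in\Pi(a^{(k)},g^{(k)})$ be a coupling of $a^{(k)}$ and $g^{(k)}$, and set $p^{(k)}_s=Q^{(k)}(\cdot,s)/g^{(k)}_s$. Labels $s$ of weight zero are ignored throughout.

Draw $S\sim G$, and then draw the $Y_k\sim p^{(k)}_{S_k}$ independently. The law of $Y$ is a coupling of $\mathbf a$. For a nonempty closed set $\mathcal G$ of cores, define
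$$V_{\mathcal G}(\mathbf a)=\inf_{G\in\mathcal G,\ \mathbf Q}J(G,\mathbf Q),\qquad J(G,\mathbf Q)=\mathbb E\,\mathcal C(Y).$$
Allowing all cores gives $\mathrm{TuckerMOT}_r$. Hyperdiagonal cores give $\mathrm{CPMOT}_r$, and block-diagonal cores give Block-Term problems. The infimum over all couplings is $\mathrm{MOT}$.

### 2.3 Minimax risk

We observe $n$ samples from each marginal, all independent, with empirical measures $\hat{\mathbf a}$. The *plug-in estimator* of a value $V$ is $V(\hat{\mathbf a})$. The minimax risk is
$$R_n(V)=\sup_{(\mathcal X_k),\ 0\le\mathcal C\le1}\ \inf_{\hat v}\ \sup_{\mathbf a}\ \mathbb E\,|\hat v-V(\mathbf a)|.$$
The estimator $\hat v$ knows the cost and has unlimited computing time.

## 3 Sample Complexity for Arbitrary Costs

All proofs are given in Appendix A.

### 3.1 Plug-in estimator

**Theorem 3.1.** *For every $\mathcal G$, every bounded measurable cost and every $n\ge2$,*
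$$\mathbb E\,|V_{\mathcal G}(\hat{\mathbf a})-V_{\mathcal G}(\mathbf a)|\le K\,\omega\, d\,\sqrt{\frac{r\log(2r)}{n}}\,(\log n)^{3/2}.$$
*Moreover, $V_{\mathcal G}(\hat{\mathbf a})$ deviates from its mean by more than $t$ with probability at most $2\exp(-2nt^2/(d\omega^2))$.*

**Sharing information between marginals.** One draw from an optimal empirical coupling carries $O(d\log r)$ nats of information about the data, in a sense made precise in the proof. Replacing the marginals one by one in a fixed order charges this amount to each of them, which leads to $d^{3/2}$ in place of $d$. We replace them in a random order, so that they share it.

The proof combines this with known tools: Maurey's sampling method (Pisier, 1981), information conditional on a doubled sample (Steinke & Zakynthinou, 2020), and chaining of information bounds (Audibert & Bousquet, 2007; Asadi et al., 2018).

**Pairwise costs.** For $\mathcal C=\sum_{k<l}\|x_k-x_l\|^2$ on the unit ball of a separable Hilbert space, $\omega\le4(d-1)$. Theorem 3.1 then gives $\tilde O(d^2\sqrt{r/n})$ for CPMOT and TuckerMOT. The bound of Clément-Cottuz et al. (2026) for eCPMOT in dimension $m$ is $\tilde O(d^2\sqrt{r^3m/n})$.

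Their CP solver keeps the latent weights above a threshold $\alpha$. Under this constraint the logarithms in $n$ disappear.

**Property 3.2.** *If $g^{(k)}_s\ge\alpha>0$ for all $k$, all $s$ and all cores in $\mathcal G$, then the expected plug-in error is at most $K\omega\alpha^{-1}d\sqrt{\log(2r)/n}$.*

### 3.2 Minimax lower bounds

**Theorem 3.3.** *Let $r\ge2$ and $n\ge1$.*

*(i) If $d\ge K$, then*
$$R_n(\mathrm{TuckerMOT}_r)\ge c\,\min\Big\{1,\ d\sqrt{\frac{r\log r}{n}}\Big\}.$$
*The bound holds on supports of size $O(dr\log r)$.*

*(ii) If $d\ge64\log(8r)$, then*
$$R_n(\mathrm{CPMOT}_r)\ge c\,\min\Big\{\frac1r,\ d\sqrt{\frac rn}\Big\}.$$
*The bound holds on $r$ atoms of mass at least $1/(2r)$. It remains true if the latent weights are constrained to be at least $\alpha$, for any $\alpha\le1/(2r)$.*

Theorems 3.1 and 3.3 together give the sample complexity.

**Corollary 3.4.** *Let $r\ge2$, $d\ge K$ and $\varepsilon\le c$. The least $n$ with $R_n(\mathrm{TuckerMOT}_r)\le\varepsilon$ satisfies*
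$$c\,\frac{d^2r\log r}{\varepsilon^2}\le n\le K\,\frac{d^2r\log r}{\varepsilon^2}\log^3\frac{dr}{\varepsilon}.$$
*The same upper bound holds for $\mathrm{CPMOT}_r$. For $d\ge64\log(8r)$ and $\varepsilon\le c/r$, that problem requires $n\ge c\,d^2r/\varepsilon^2$.*

For CPMOT with fixed $r\ge2$ and a fixed threshold $\alpha\le1/(2r)$, Property 3.2 closes the logarithmic gap. The risk is then exactly of order $\min\{1,d/\sqrt n\}$ for large $d$.

**Two sources of difficulty.** A CP component has a single weight for all marginals. If this weight is too large by a fraction $\delta$ for many of them, each sends a fraction $\delta$ of the component to a wrong atom. These errors are independent, so they add up to about $d\delta$.

A Tucker core can make such errors coincide, but it has another weakness. Each marginal may have labels of weight about $1/(dr)$, which are estimated from only $n/(dr)$ samples. Whenever such a label occurs, the other marginals can select one of $r^{\Omega(d)}$ candidate supports for it.

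## 4 Marginals with a Fixed Support

The Tucker construction uses light atoms. We now exclude them. Let $R^\circ_n$ be the minimax risk when every $\mathcal X_k$ has four points and every atom has mass at least $1/8$.

**Theorem 4.1.** *For all $d\ge178$ and $n\ge1$, up to absolute constants,*
$$R_n^\circ(\mathrm{MOT})\asymp\min\Big\{1,\sqrt{\frac{\log d}{n}}\Big\},\qquad R_n^\circ(\mathrm{TuckerMOT}_2)\asymp\min\Big\{1,\sqrt{\frac dn}\Big\},$$
$$R_n^\circ(\mathrm{CPMOT}_2)\asymp\min\Big\{1,\frac d{\sqrt n}\Big\}.$$
*The plug-in estimators attain all three rates.*

On this model, the smaller the feasible set, the more samples are needed. The difficulty of CP comes from holding the rank exactly fixed, as the next statement shows.

**Property 4.2.** *Let $0\le\mathcal C\le1$, and suppose that $b^{(k)}\ge(1-\Delta)a^{(k)}$ for all $k$, where $\Delta\in[0,1]$. Then*
$$\mathrm{MOT}(\mathbf b)\le\mathrm{MOT}(\mathbf a)+\Delta,\qquad \mathrm{CPMOT}_{r+1}(\mathbf b)\le\mathrm{CPMOT}_r(\mathbf a)+\Delta.$$

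**One spare component.** On the four-atom model, $O(\varepsilon^{-2}\log d)$ samples therefore place $\mathrm{CPMOT}_r(\hat{\mathbf a})$ between $\mathrm{CPMOT}_{r+1}(\mathbf a)-\varepsilon$ and $\mathrm{CPMOT}_{r-1}(\mathbf a)+\varepsilon$, with high probability. Values at consecutive ranks differ by $O(1/r)$, because the two lightest components can be replaced by the product of their joint marginals. This explains the term $1/r$ in Theorem 3.3(ii).

## 5 Conclusion

A rank constraint removes all dependence of the sample complexity on the underlying spaces. The price is a quadratic dependence on the number of marginals, for CP and Tucker alike. On a fixed support, the constraint can raise the sample size from logarithmic to quadratic in $d$.

Our general bounds leave a gap of $(\log n)^{3/2}$ in the risk for Tucker, and a further $\sqrt{\log r}$ for CP. We have not determined the CP risk at accuracies coarser than $1/r$. The lower bounds use specially built costs and do not claim that pairwise costs are equally hard.

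## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. arXiv:1401.6848, 2014.
- N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.* 67, 2003.
- A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR* 8, 2007.
- M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, G. Malavolta. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203, 2026.
- J. Clément-Cottuz, G. Gasso, M. Bérar. Low-rank tensor representations for efficient multimarginal optimal transport. arXiv:2611.30376, 2026.
- A. Forrow, J.-C. Hütter, M. Nitzan, P. Rigollet, G. Schiebinger, J. Weed. Statistical optimal transport via factored couplings. *AISTATS*, 2019.
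- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
- L. Portales, E. Pauwels, E. Cazelles. Sample complexity of optimal transport barycenters with discrete support. arXiv:2505.21274, 2025.
- M. Scetbon, M. Cuturi. Low-rank optimal transport: approximation, statistics and debiasing. arXiv:2205.12365, 2022.
- T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21, 1975.

## A Proof details

### A.1 Proof of Theorem 3.1

Write $V=V_{\mathcal G}$ and rescale so that $\omega\le1$.

**Stability.** For fixed $G$, the objective $J$ is affine in each $Q^{(k)}$ and $1$-Lipschitz in it for total variation. Moving the first coordinate of $Q^{(k)}$ along a maximal coupling of $a^{(k)}$ and $b^{(k)}$ gives
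$$|V(\mathbf a)-V(\mathbf b)|\le\sum_k\mathrm{TV}(a^{(k)},b^{(k)}).\tag{1}$$
McDiarmid's inequality now gives the tail bound. It remains to bound the bias $|\mathbb EV(\hat{\mathbf a})-V(\mathbf a)|$. By (1), we may assume $r\le n$.

**Reduction to finite spaces.** Take increasing finite partitions that generate the $\sigma$-algebra of each $\mathcal X_k$. Let $\mathcal C_m$ be the conditional expectation of $\mathcal C$ on the $m$-th product partition, under $\bigotimes_k a^{(k)}$. It converges to $\mathcal C$ in $L^1$, and its coordinate oscillation on cells of positive mass is at most $1$.

Consider a low-rank coupling of any marginals $\boldsymbol\mu$, and let $\tau>0$. The core indices that use a label of weight below $\tau$ have total mass at most $dr\tau$. The other components have density at most $\tau^{-d}$ with respect to $\bigotimes_k\mu^{(k)}$. Replacing $\mathcal C$ by $\mathcal C_m$ thus changes $V(\boldsymbol\mu)$ by at most
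$$2dr\tau\|\mathcal C\|_\infty+\tau^{-d}\|\mathcal C-\mathcal C_m\|_{L^1(\otimes_k\mu^{(k)})}.$$
Since $\mathbb E\bigotimes_k\hat a^{(k)}=\bigotimes_ka^{(k)}$, both terms of the bias pass to the limit. The problem with cost $\mathcal C_m$ depends only on the cells. We may therefore assume that the spaces are finite, so that all infima are attained.

**Upper side of the bias.** Let $(G,\mathbf Q)$ be optimal for $\mathbf a$. Generate the $k$-th sample as the first coordinates of $n$ independent pairs drawn from $Q^{(k)}$. Let $\tilde g^{(k)}$ be the empirical law of their labels. Relabeling a mass $\mathrm{TV}(\tilde g^{(k)},g^{(k)})$ of the empirical measure of the pairs gives a plan $\hat Q^{(k)}\in\Pi(\hat a^{(k)},g^{(k)})$ with
$$\mathrm{TV}(\mathbb E\hat Q^{(k)},Q^{(k)})\le\mathbb E\,\mathrm{TV}(\tilde g^{(k)},g^{(k)})\le\tfrac12\sqrt{r/n}.$$
These plans are independent, so
$$\mathbb EV(\hat{\mathbf a})\le \mathbb E J(G,\hat{\mathbf Q})= J(G,\mathbb E\hat{\mathbf Q})\le V(\mathbf a)+\tfrac d2\sqrt{r/n}.\tag{2}$$

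**Replacing marginals in a random order.** For $A\subseteq\llbracket d\rrbracket$, let $\mathbf a^A$ use $\hat a^{(k)}$ for $k\in A$ and $a^{(k)}$ otherwise. Define
$$\Gamma_A=\sum_{k\in A}\mathbb E\big[V(\mathbf a^{A\setminus\{k\}})-V(\mathbf a^A)\big].$$
Deleting a uniform element from a uniform set of size $j$ leaves a uniform set of size $j-1$. Hence
$$V(\mathbf a)-\mathbb EV(\hat{\mathbf a})=\sum_{j=1}^d\frac1j\ \underset{|A|=j}{\mathrm{average}}\ \Gamma_A.\tag{3}$$

Fix $A$ with $|A|=j$. For $k\in A$ and $i\le n$, draw independent $Z^+_{ki},Z^-_{ki}\sim a^{(k)}$ and independent uniform signs $\sigma_{ki}$. Use $X_{ki}=Z_{ki}^{\sigma_{ki}}$ as the sample. Then $X'_{ki}=Z_{ki}^{-\sigma_{ki}}$ is an independent copy of it.

Choose $(G,\mathbf Q)$ optimal for $\mathbf a^A$, as a function of $X$, and let $(Y,S)$ be as in Section 2.2. For $k\in A$, define
$$\mathcal C_k(y)=\mathcal C(y)-\min_x\mathcal C(x,y_{-k}),\qquad f_{ks}(x)=\mathbb E[\mathcal C_k(x,Y_{-k})\mid S_k=s,\ X].$$
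Both take values in $[0,1]$. With the core and the other plans fixed, the objective is $\sum_{x,s}Q^{(k)}(x,s)f_{ks}(x)$ plus a constant.

Kantorovich duality between $a^{(k)}$ and $g^{(k)}$ gives potentials $\psi_{ks}$ such that
$$\min_{Q\in\Pi(a^{(k)},g^{(k)})}\sum_{x,s}Q(x,s)f_{ks}(x)=\int\phi_k\,da^{(k)}-\sum_sg^{(k)}_s\psi_{ks},$$
where $h_{ks}=f_{ks}+\psi_{ks}$ and $\phi_k=\min_sh_{ks}$. Taking a $c$-transform and shifting, we may assume $\psi_{ks}\in[0,1]$. Thus $h_{ks}\in[0,2]$.

Give each $X_{ki}$ a label $\Lambda_{ki}$, drawn from the conditional law of $S_k$ given $Y_k=X_{ki}$. Set $v_{ki}=h_{k,\Lambda_{ki}}(X_{ki})$. For a uniform index $i$, the pair $(X_{ki},\Lambda_{ki})$ has law $Q^{(k)}$ given $X$. The minimizer above is feasible for $\mathbf a^{A\setminus\{k\}}$, so
$$\Gamma_A\le\frac1n\sum_{k\in A}\sum_{i=1}^n\mathbb E\big[\phi_k(X'_{ki})-v_{ki}\big].\tag{4}$$

**Auxiliary draws.** Given $(Y,S)$, draw independent Bernoulli variables $B_k$ with means $\psi_{k,S_k}$, for $k\in A$. Let $W_t=(Y^t,S^t,B^t)$, $t\ge1$, be independent copies of $(Y,S,B)$ given $X$. They are drawn independently of $X'$ and of the labels $\Lambda_{ki}$.

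Let $\rho_Z$ be the product of the following laws: the empirical measure of the $2n$ points $Z^\pm_{ki}$ for each $k\in A$, the measure $a^{(k)}$ for each $k\notin A$, and the uniform laws for $S$ and $B$. It does not depend on $\sigma$. The density of $p^{(k)}_s$ with respect to the $k$-th factor is at most $2/g^{(k)}_s$. Therefore
$$\mathrm{KL}\big(\mathrm{Law}(W_1\mid Z,\sigma)\,\|\,\rho_Z\big)\le d\log(2r)+\sum_{k,s}g^{(k)}_s\log\frac2{g^{(k)}_s}\le2d\log(2r).\tag{5}$$
It follows that $I(\sigma;W_1,\dots,W_M\mid Z)\le2Md\log(2r)$.

**Lemma A.1.** *Let $D_k\ge0$ be bounded functions on $\mathcal X_k$ determined by $W_1,\dots,W_M$. Let $t_{ki}$ be any random variables with $0\le t_{ki}\le D_k(X_{ki})$. Then*
$$\mathbb E\sum_{k,i}\big(t_{ki}-D_k(X'_{ki})\big)\le2\Big(2Md\log(2r)\ \mathbb E\sum_{k,i}t_{ki}^2\Big)^{1/2}.$$

*Proof.* For $u\ge0$, put $\bar u=\min\{u,1/2\}$ and $\chi(u)=\bar u-\bar u^2=\max_{0\le t\le u}(t-t^2)$. Put also $\zeta(u)=\bar u-\bar u^2/2$. We have $e^{\chi(u)}\le1+\zeta(u)$ and $e^{-u}\le1-\zeta(u)$. Hence, for $u,v\ge0$,
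$$\tfrac12\big(e^{\chi(u)-v}+e^{\chi(v)-u}\big)\le1-\zeta(u)\zeta(v)\le1.$$
For $\eta>0$, consider $\sum_{k,i}[\chi(\eta D_k(X_{ki}))-\eta D_k(X'_{ki})]$. If $Z$ and the draws are held fixed and the signs are resampled, its exponential has mean at most $1$. By the Donsker–Varadhan inequality, its expectation is at most $I(\sigma;W_1,\dots,W_M\mid Z)$. Now use $\chi(\eta D_k(X_{ki}))\ge\eta t_{ki}-\eta^2t_{ki}^2$, divide by $\eta$, and optimize over $\eta$. ∎

**Chaining.** Let $L=\lceil\log_2n\rceil$ and $\beta=2\log n$. For $1\le l\le L$, let $N^l_{ks}$ count the indices $t\le2^l$ with $S^t_k=s$. Define
$$U^l_{ks}(x)=\frac1{N^l_{ks}}\sum_{t\le2^l:\ S_k^t=s}\big(\mathcal C_k(x,Y^t_{-k})+B^t_k\big)+\sqrt{\frac{\beta}{N^l_{ks}}},$$
with $U^l_{ks}=+\infty$ if the count is zero. Given $X$ and the labels $S^t_k$, the summands are independent, lie in $[0,2]$, and have mean $h_{ks}(x)$. Set
$$\phi^0_k=2,\qquad\phi^l_k=\min\{\phi_k^{l-1},\ \min_sU^l_{ks}\},\qquad D^l_k=\phi_k^{l-1}-\phi_k^l\ge0.$$
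The function $D^l_k$ is determined by the first $2^l$ draws.

By Hoeffding's inequality, $U^l_{ks}(X'_{ki})<h_{ks}(X'_{ki})$ has probability at most $e^{-\beta/2}=1/n$. A union bound over $l$ and $s$ gives
$$\mathbb E\big[\phi_k(X'_{ki})-\phi^L_k(X'_{ki})\big]\le2rL/n.\tag{6}$$

At the sample points, define $e^l_{ki}=(\phi^l_k(X_{ki})-v_{ki})_+$ and $t^l_{ki}=e^{l-1}_{ki}-e^l_{ki}$. Then $0\le t^l_{ki}\le\min\{D^l_k(X_{ki}),e^{l-1}_{ki}\}$. Since $e^0_{ki}=2-v_{ki}$,
$$\phi^L_k(X'_{ki})-v_{ki}=e^L_{ki}+\sum_{l=1}^L\big(t^l_{ki}-D^l_k(X'_{ki})\big).\tag{7}$$

To bound $e^l_{ki}$, we only need the label that the point actually uses. Condition on $X$, on $\Lambda_{ki}=s$ and on $N^l_{ks}=N$. If $N\ge1$, then $e^l_{ki}\le(U^l_{ks}-h_{ks})_+(X_{ki})$, whose second moment is at most $(1+\beta)/N$. If $N=0$, then $e^l_{ki}\le2$. In both cases the second moment is at most $2(1+\beta)/(N+1)$.

The count is binomial, so $\mathbb E[(N^l_{ks}+1)^{-1}\mid X]\le2^{-l}/g^{(k)}_s$. On the other hand, $\sum_i\mathbb P(\Lambda_{ki}=s\mid X)=ng^{(k)}_s$. The weights cancel, and
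$$\sum_{i=1}^n\mathbb E(e^l_{ki})^2\le2(1+\beta)\,nr\,2^{-l}.\tag{8}$$
This also holds for $l=0$.

Apply Lemma A.1 with $M=2^l$ to each level of (7), using (8) at level $l-1$. Bound $e^L_{ki}$ by (8) and the Cauchy–Schwarz inequality. With (4) and (6), this gives
$$\Gamma_A\le L\sqrt{\frac{32(1+\beta)\,d\,j\,r\log(2r)}n}+j\sqrt{\frac{2(1+\beta)r}n}+\frac{2jrL}n.$$
Insert this in (3), and use $\sum_{j\le d}\sqrt{d/j}\le2d$ and $r\le n$. Together with (2), this proves the theorem. ∎

### A.2 Proof of Property 3.2

Keep the notation of Appendix A.1. Since $v_{ki}\ge\phi_k(X_{ki})$, inequality (4) gives
$$\Gamma_A\le\frac1n\,\mathbb E\sup\sum_{k,i}\sigma_{ki}\big(\phi_k(Z^-_{ki})-\phi_k(Z^+_{ki})\big).$$
For fixed $Z$, the supremum runs over the families $(h_{ks})$ produced by all sign patterns. We treat the terms in $Z^+$ and $Z^-$ separately.

The vector contraction inequality of Maurer (2016) states the following. Let $\Psi_i$ be $1$-Lipschitz functions on Euclidean $\mathbb R^r$, and let $u$ range over a countable family. Then, with independent uniform signs,
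$$\mathbb E\sup_u\sum_i\sigma_i\Psi_i(u_i)\le\sqrt2\,\mathbb E\sup_u\sum_{i,s}\sigma_{is}u_{is}.$$
We apply it to the minimum of $r$ coordinates. It remains to bound $\mathbb E\sup\sum_{k,i,s}\sigma_{kis}h_{ks}(Z^\pm_{ki})$.

Append to $W$ Bernoulli variables $B'_k$ with means $\alpha/g^{(k)}_{S_k}$, independent given $(Y,S,B)$. The sum to be bounded equals $\alpha^{-1}\mathbb E_W\,\xi(W)$, where
$$\xi(W)=\sum_{k,i}\sigma_{k,i,S_k}\,B'_k\,\big(\mathcal C_k(Z^\pm_{ki},Y_{-k})+B_k\big).$$
For each fixed value of $W$, the variable $\xi$ is subgaussian in the signs, with variance proxy $4jn$. As in (5), each law of $W$ in the family has relative entropy at most $3d\log(2r)$ with respect to one law that depends only on $Z$. The Donsker–Varadhan and Jensen inequalities give
$$\mathbb E\sup\mathbb E_W\,\xi\le\inf_{\eta>0}\Big(\frac{3d\log(2r)}\eta+2\eta jn\Big)=2\sqrt{6djn\log(2r)}.$$
Hence $\Gamma_A\le K\alpha^{-1}\sqrt{dj\log(2r)/n}$. We conclude from (2), (3), the tail bound and $r\le1/\alpha$. ∎

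### A.3 Proof of Theorem 3.3

We use Le Cam's method. Suppose that $V\le v$ almost surely under one prior on $\mathbf a$, and $V\ge v+\gamma$ almost surely under another. If the two laws of the data are within total variation $1/2$, every estimator has worst-case risk at least $\gamma/8$.

The priors come from a random coding argument in the style of soft covering (Wyner, 1975). Consider marginals indexed by $\theta\in\{\pm1\}^{H\times N}$. Each entry $\theta_{ij}$ controls its own pair of atoms, which lie in one marginal and have masses $\lambda(1\pm\delta\theta_{ij})$. No other mass depends on $\theta$.

**Lemma A.2.** *Assume $0<\delta\le1/2$, $N\ge64\log(16H)$ and $n\lambda\delta^2\le1/256$. There are disjoint nonempty sets $\mathcal U_0,\mathcal U_1\subset\{\pm1\}^N$ with two properties.*

1. *Distinct words $u,v\in\mathcal U_0\cup\mathcal U_1$ satisfy $|\langle u,v\rangle|\le N/2$.*
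2. *Let prior $b\in\{0,1\}$ draw the rows of $\theta$ independently and uniformly from $\mathcal U_b$. The resulting laws of the data satisfy $\mathrm{TV}(P_0,P_1)\le1/2$.*

*Proof.* Let each set consist of $M=\lceil e^{N/32}\rceil$ independent uniform words. By Hoeffding's inequality, some two of the $2M$ words violate the first property with probability at most $4M^2e^{-N/8}\le16e^{-N/16}<1/2$.

Let $\bar P$ be the law of the data when $\theta$ is uniform. Condition on the numbers $n_{ij}$ of observations in each pair, whose joint law does not depend on $\theta$. Let $P_\pm$ be the law of the observations in pair $(i,j)$ when $\theta_{ij}=\pm1$, and set $\xi_{ij}=(P_+-P_-)/(P_++P_-)$. Under $\bar P$ the $\xi_{ij}$ are independent and centered, with
$$\mathbb E\,\xi_{ij}^2\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2-2(1-\delta^2)^{n_{ij}/2}\le2n_{ij}\delta^2.$$

The likelihood ratio of row $i$ under prior $b$ is $M^{-1}\sum_{u\in\mathcal U_b}\prod_j(1+u_j\xi_{ij})$. Averaged over the random words, its $\chi^2$ divergence is $M^{-1}\big(\prod_j(1+\mathbb E\xi_{ij}^2)-1\big)$.

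For distinct cells of independent multinomial vectors, the mean of a product of counts is at most the product of the means. Here each mean is $2n\lambda$. Summing over the rows therefore gives
$$\mathbb E\,\mathrm{KL}(P_b\|\bar P)\le H(1+4n\lambda\delta^2)^N/M\le He^{-N/64}\le1/16.$$
With probability at least $1/2$, the two relative entropies sum to at most $1/4$. Pinsker's inequality then gives the second property, so some choice of words has both. ∎

**Part (i): the instance.** Let
$$m=\lfloor d/2\rfloor,\qquad N=\big\lfloor\tfrac m2\log_2r\big\rfloor,\qquad H=m(r-1),\qquad\lambda=\frac1{4HN},\qquad\delta=\min\Big\{\frac12,\sqrt{\frac{HN}{64n}}\Big\}.$$
For $d\ge K$, Lemma A.2 applies and $H2^N<r^{m-1}$. We index the rows of $\theta$ by $(k,s)\in\llbracket m\rrbracket\times\llbracket r-1\rrbracket$.

Marginal $k\le m$ has atoms $(s,j,x)$, for $s<r$, $j\le N$ and $x=\pm1$, with masses $\lambda(1+\delta\theta_{(k,s),j}\,x)$. It has one more atom $\star$, of mass $1-1/(2m)\ge1/2$. For a word $u$, let $E_{s,u}=\{(s,j,u_j):j\le N\}$. Then
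$$a^{(k)}(E_{s,u})=\lambda\big(N+\delta\langle u,\theta_{(k,s)}\rangle\big).$$

The other $d-m$ marginals are uniform on $\mathbb Z/r\mathbb Z$. Their joint values form at least $r^{m-1}$ orbits under simultaneous shifts, and the uniform law on any orbit has uniform marginals. Assign a different orbit to each *instruction* $(k,s,u)$ with $u\in\mathcal U_0$. Call the remaining orbits idle; there is at least one.

Under instruction $(k,s,u)$, the *reward* is $1$ if $Y_k\in E_{s,u}$, is $-1$ if $Y_k=\star$, and is $0$ otherwise. On idle orbits the reward is $0$. The cost is $(1-\text{reward})/2$.

**Part (i): prior 0.** In marginal $k\le m$, give label $s$ to the set $E_{s,\theta_{(k,s)}}$, and give label $r$ to everything else. In the other marginals, give each atom its own label.

For each $(k,s)$, the core does the following with probability $N\lambda(1+\delta)$. It selects label $s$ in marginal $k$, label $r$ in the other marginals $k'\le m$, and a uniform point of the orbit assigned to $(k,s,\theta_{(k,s)})$. With the remaining probability, it selects label $r$ in all the first $m$ marginals and a uniform point of an idle orbit. This is a feasible Tucker coupling, with expected reward $HN\lambda(1+\delta)=(1+\delta)/4$.

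**Part (i): prior 1.** Take any Tucker coupling of rank $r$. Given $S_k=t$, the variable $Y_k$ is independent of the instruction. So the event that $S_k=t$ and the instruction addresses marginal $k$ contributes at most
$$g^{(k)}_t\max_{s,\ u\in\mathcal U_0}\big(p^{(k)}_t(E_{s,u})-p^{(k)}_t(\star)\big)_+\le\max_{s,\ u\in\mathcal U_0}a^{(k)}(E_{s,u})\le N\lambda(1+\delta/2)$$
to the expected reward. Each marginal $k\le m$ has a label with $p^{(k)}_t(\star)\ge1/2$, and for that label the left side is zero. The expected reward is thus at most $m(r-1)N\lambda(1+\delta/2)=(1+\delta/2)/4$.

The values under the two priors differ by at least $\delta/16$. Since $HN\ge c\,d^2r\log r$, part (i) follows.

For part (ii) we need a fact about product measures.

**Lemma A.3.** *Let $\Omega$ be a nonempty subset of a finite product space, whose points differ pairwise in at least two coordinates. Every product measure $p=\bigotimes_kp_k$ satisfies*
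$$p(\Omega^c)\ge\tfrac12\min\{\tfrac14,D(p)\},\qquad D(p)=\min_{z\in\Omega}\sum_k\big(1-p_k(z_k)\big).$$

*Proof.* Let $z^*_k$ be a most likely value under $p_k$. Put $e_k=1-p_k(z_k^*)$ and $E=\sum_ke_k$. Given the other coordinates, at most one value of coordinate $k$ leads to $\Omega$. So $p(\Omega^c)\ge e_k$, and we may assume that all $e_k\le1/4$.

Choose a set $B$ of coordinates with $\min\{E,1/4\}\le e_B\le1/2$, where $e_B=\sum_{k\in B}e_k$. Condition on the coordinates outside $B$. Agreement with $z^*$ on all of $B$ has probability at least $1/2$. Exactly one disagreement on $B$ has probability at least $e_B/2$. One of these two events misses $\Omega$, so $p(\Omega^c)\ge\frac12\min\{E,1/4\}$.

This suffices if $E\ge1/4$ or $z^*\in\Omega$. Otherwise $p(\Omega^c)\ge p(z^*)\ge3/4$. ∎

**Part (ii): the instance.** Take $H=\lfloor r/2\rfloor$, $N=d$ and $\delta=\min\{1/2,\sqrt{r/(512n)}\}$. Let $\lambda=1/r$ for even $r$, and $\lambda=1/(r-\delta)$ for odd $r$. Lemma A.2 applies.

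Marginal $k$ has atoms $(s,x)\in\llbracket H\rrbracket\times\{\pm1\}$, with masses $\lambda(1+\delta\theta_{sk}x)$. For odd $r$ it also has an atom $\star$ of mass $\lambda(1-\delta)$. Writing $\kappa=\lambda(1-\delta)$, we have
$$\kappa\ge\frac1{2r},\qquad1-r\kappa\ge\frac{2\delta}3.$$

Let $\Omega$ consist of the points $((s,u_k))_{k\le d}$ with $s\le H$ and $u\in\mathcal U_0\cup(-\mathcal U_0)$. For odd $r$, add the point $(\star,\dots,\star)$. Distinct points of $\Omega$ differ in at least $d/4$ coordinates. The cost is the indicator of $\Omega^c$.

**Part (ii): prior 0.** Put mass $\lambda(1\pm\delta)$ on the points $((s,\pm\theta_{sk}))_k$. For odd $r$, put mass $\kappa$ on $(\star,\dots,\star)$. This coupling has $r$ atoms and cost zero, and all its weights are at least $1/(2r)$.

**Part (ii): prior 1.** By the first property in Lemma A.2, every point of $\Omega$ has at least $d/4$ coordinates whose marginal mass is $\kappa$. A CP component $p_t$ of weight $g_t$ gives such an atom probability at most $\kappa/g_t$. Hence $D(p_t)\ge\frac d4(1-\kappa/g_t)_+$. By Lemma A.3, every coupling with at most $r$ components has cost at least
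$$\frac18\sum_t\min\{g_t,\ d(g_t-\kappa)_+\}\ \ge\ \frac18\sum_t\min\{\kappa,\ d(g_t-\kappa)_+\}\ \ge\ \frac18\min\{\kappa,\ d(1-r\kappa)\}.$$
This is at least $c\min\{1/r,d\delta\}$, which proves part (ii). ∎

### A.4 Proof of Property 4.2

We may assume $\Delta>0$. Write $b^{(k)}=(1-\Delta)a^{(k)}+\Delta\nu^{(k)}$, where the $\nu^{(k)}$ are probability measures. If $T$ couples $\mathbf a$, then $(1-\Delta)T+\Delta\bigotimes_k\nu^{(k)}$ couples $\mathbf b$. It has one more CP component, and its cost is larger by at most $\Delta$. ∎

### A.5 Proof of Theorem 4.1

Let $\eta_k=\max_x|\hat a^{(k)}(x)/a^{(k)}(x)-1|$. Since all masses are at least $1/8$, we have $\mathbb E\eta_k^2\le32/n$. Hoeffding's inequality also gives $\mathbb E\max_k\eta_k\le K\sqrt{\log d/n}$.

**MOT.** Property 4.2, applied in both directions, bounds the plug-in error by $\max_k\eta_k$.

For the lower bound, let the cost be $0$ when all coordinates are equal and $1$ otherwise. Uniform marginals have value $0$. Now replace one marginal, chosen uniformly, by $(1+\delta,1+\delta,1-\delta,1-\delta)/4$. The value becomes at least $\delta/2$. The $\chi^2$ divergence between the two laws of the data is $((1+\delta^2)^n-1)/d$. It is at most $1$ for $\delta=\min\{1/2,\sqrt{\log d/n}\}$, so Le Cam's method applies.

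**CP.** Inequality (1) bounds the expected plug-in error by $d/\sqrt n$. For the lower bound, use the instance of Theorem 3.3(ii) with $r=2$. Split each atom into two equal halves that the cost does not distinguish.

**Tucker: upper bound.** Suppose that $b^{(k)}=(1+u_k)a^{(k)}$, with $|u_k|\le\Delta_k\le1/2$, and let $\Delta=\max_k\Delta_k$. Given a Tucker coupling of $\mathbf a$, set
$$z_{ks}=\int(1+u_k)\,dp^{(k)}_s,\qquad\tilde p^{(k)}_s=\frac{(1+u_k)\,p^{(k)}_s}{z_{ks}},\qquad\tilde g^{(k)}_s=z_{ks}\,g^{(k)}_s.$$
Then $\sum_s\tilde g^{(k)}_s\tilde p^{(k)}_s=b^{(k)}$ and $\tilde g^{(k)}\ge(1-\Delta)g^{(k)}$. As in Appendix A.4, some core within total variation $\Delta$ of $G$ has marginals $\tilde g^{(k)}$.

Moreover, $\mathrm{KL}(\tilde p^{(k)}_s\|p^{(k)}_s)\le\chi^2(\tilde p^{(k)}_s\|p^{(k)}_s)\le4\Delta_k^2$. By Pinsker's inequality, each product component moves by at most $(2\sum_k\Delta_k^2)^{1/2}$ in total variation. The cost therefore increases by at most $3(\sum_k\Delta_k^2)^{1/2}$.

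Put $\eta=(\sum_k\eta_k^2)^{1/2}$. If $\eta\le1/3$, apply this bound in both directions with $\Delta_k=3\eta_k/2$. Otherwise, the error is at most $1\le3\eta$. In both cases it is at most $5\eta$, and $\mathbb E\eta\le\sqrt{32d/n}$.

**Tucker: the hard instance.** Let marginal $k$ give mass $(1+\delta\theta_kx)/4$ to $(y,x)\in\{\pm1\}^2$, where
$$\delta=\min\Big\{\frac1{2\sqrt d},\frac1{\sqrt{128n}}\Big\}.$$
The signs $y$ carry no information about $\theta$. Lemma A.2 thus applies with $H=1$, $N=d$ and $\lambda=1/2$.

Let $\Omega=\mathcal U_0\cup(-\mathcal U_0)$. For $y,x\in\{\pm1\}^d$, define $F(y,x)=1-\sin(\langle u,x\rangle/\sqrt d)$ if $y=\pm u$ with $u\in\mathcal U_0$, and $F(y,x)=1$ if $y\notin\Omega$. The cost is
$$\mathcal C=\tfrac12\mathbf 1\{y\notin\Omega\}+\tfrac1{128}F.$$

Write $\cos(d^{-1/2})+\mathrm i\,\delta\sin(d^{-1/2})=\rho e^{\mathrm i\varphi}$. Then $\rho^d\ge1/2$ and $\delta\sqrt d\le\varphi d\le2\delta\sqrt d\le1$. If the $x_k$ are independent with means $\delta\theta_k$, their characteristic function gives
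$$\mathbb E\sin(\langle u,x\rangle/\sqrt d)=\rho^d\sin(\varphi\langle u,\theta\rangle).$$
Set $F_0=1-\rho^d\sin(\varphi d)$ and $F_1=1-\rho^d\sin(\varphi d/2)$. Then $F_1-F_0\ge\delta\sqrt d/8$.

Under prior 0, take $y=\pm\theta$ with equal probabilities, and take the $x_k$ independent of each other and of $y$. This coupling has rank two and cost $F_0/128$. It remains to show that, under prior 1, every Tucker coupling of rank two costs at least $F_1/128$.

**Tucker: prior 1.** Let $\tau=\mathbb P(y\notin\Omega)$. If $\tau\ge1/64$, the claim is immediate, so assume $\tau<1/64$.

For a core index $\mathbf s$, let $D(\mathbf s)$ be the quantity of Lemma A.3 for the law of $y$ given $S=\mathbf s$. Call $\mathbf s$ *good* if $D(\mathbf s)<1/4$. The lemma gives
$$\mathbb P(S\text{ is not good})\le8\tau\le\tfrac18,\qquad\mathbb E\big[D(S)\,\mathbf 1\{S\text{ is good}\}\big]\le2\tau.$$
Let $e_{kt}$ be the probability of the less likely sign of $y_k$ under label $t$. For a good index, $D(\mathbf s)=\sum_ke_{k,s_k}$, and each term is below $1/4$.

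Fix $k$ and a sign $\epsilon$. Let $q$ be the probability that $S$ is good and that label $S_k$ has majority sign $\epsilon$. Then $1/2=\mathbb P(y_k=\epsilon)\le1/8+q+1/4$, so $q\ge1/8$. The two labels of marginal $k$ thus have opposite majority signs, and we name them $+$ and $-$ accordingly. With $e_k=e_{k+}+e_{k-}$, it follows that
$$\sum_ke_k\le8\,\mathbb E\big[D(S)\,\mathbf 1\{S\text{ is good}\}\big]\le16\tau.$$

The events $\{S_k=\epsilon\}$ and $\{y_k=\epsilon\}$ have a symmetric difference of probability at most $e_k$, and the second has probability $1/2$. Hence $p^{(k)}_\epsilon$ is within total variation $2e_k$ of $a^{(k)}(\cdot\mid y=\epsilon)$.

Every component is therefore within total variation $32\tau$ of a law in which $y$ is constant and the $x_k$ are independent with means $\delta\theta_k$. Under such a law, $\mathbb EF\ge F_1$, because $|\langle u,\theta\rangle|\le d/2$ for all $u\in\mathcal U_0$. Since $0\le F\le2$, the cost is at least
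$$\frac\tau2+\frac{F_1-64\tau}{128}=\frac{F_1}{128}.$$
The values under the two priors differ by at least $\delta\sqrt d/1024\ge c\min\{1,\sqrt{d/n}\}$. Le Cam's method completes the proof. ∎
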